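# Power Allocation When Strategic Users Measure the Channel First: The Worst-Case Loss in Sum Rate Is Θ(N/ln N)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ strategic users who share one band and must measure the channel gains themselves. A coordinator can cap their powers but cannot prevent them from weakening their pilots. He fixes a power schedule and taxes before any data are sent. Each user's utility is his Shannon rate, with interference treated as noise, minus his tax. We determine the worst-case fraction of the optimal sum rate that is attainable at equilibrium. (1) Without taxes it is $(2+o(1))\ln N/N$. (2) With individually rational, budget-balanced taxes it is $(4+o(1))\ln N/N$. (3) If all signal-to-noise ratios lie in $[1,\Delta]$ and $(\ln\ln N)^2\le\ln\Delta\le(\ln N)^2$, it is $\exp(-\Theta(\sqrt{\ln\Delta}))$. The impossibility results cover every measurement protocol and every Bayesian equilibrium. The matching mechanisms need no prior. They assume reciprocal channels, exact power measurements, and tests that certify a lower bound on a user's rate.

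## I. Introduction

### A. Motivation and Challenges

Mechanisms for spectrum sharing usually start from known channel gains. A cross gain, however, is measured with a pilot sent by the interferer, and the interferer prefers to look harmless.

Kakhbod and Teneketzis [1] point out this difficulty and propose a remedy based on reciprocity. The two ends of each link exchange pilots and report what they received, and both are excluded if the reports differ. One user can defeat this check alone. He sends his pilot at a fraction $a$ of the agreed power and multiplies his own reading by $a$. The reports then agree on a false gain.

We ask whether any protocol does better, allowing many rounds, test messages, trusted instruments and taxes. The benchmark is to give the band to the strongest user, which secures $1/N$ of the optimal sum rate. We show that if the schedule and taxes are fixed before the data are sent, and the coordinator runs no deficit, this guarantee can be improved by a logarithmic factor and no more. The factor is asymptotically $2\ln N$ without taxes and $4\ln N$ with taxes.

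The loss occurs even when the utility functions are public and each user's only secret is the strength of his transmitter. It requires a very wide range of strengths, and we also determine the order of its exponent on narrower ranges.

### B. Organization of the paper

Section II gives the model and the objective. Section III specifies two mechanisms, Section IV interprets them, and Section V proves their guarantees. Section VI shows that the guarantees are asymptotically optimal. Section VII treats bounded gains and two relaxations of the model. Section VIII discusses related work and Section IX concludes.

## II. The Model and Objective

### A. The Model

There are $N$ users, each a transmitter–receiver pair, and a coordinator. The gain from transmitter $i$ to receiver $j$ is $h_{ij}\ge0$, and $H=(h_{ij})$. Noise power and maximum power are normalized to 1. At a power profile $p\in[0,1]^N$, user $i$ has signal-to-interference-plus-noise ratio (SINR)
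$$\gamma_i(p)=\frac{h_{ii}p_i}{1+\sum_{j\ne i}h_{ji}p_j}$$
and rate $\ln(1+\gamma_i(p))$. His *solo rate* is $r_i=\ln(1+h_{ii})$. We write
$$r_{\max}=\max_i r_i,\qquad \mathrm{OPT}(H)=\max_p\sum_i\ln(1+\gamma_i(p)).$$
A *schedule* divides one unit of time among power profiles. A user's utility is his average rate minus his tax $t_i\in\mathbb R$. We make the following assumptions.

**(A1)** A measurement phase is followed by a data phase. The first consists of arbitrary transmissions and message exchanges and yields no utility. It ends when the coordinator, who may randomize, fixes a schedule and taxes.

**(A2)** The coordinator can cap the power of every antenna at all times. A user may secretly emit less than his cap. In the data phase the scheduled powers are the caps, and each user transmits at his cap.

**(A3)** Strength can be hidden. Suppose all gains from transmitter $i$, including the gain to his own receiver, are multiplied by $z\ge1$. Then user $i$ can imitate any measurement-phase strategy he had before, leaving the joint law of all other agents' observations unchanged.

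**(A4)** Channels are reciprocal, and received pilot and interference powers are measured exactly. In a test slot, a user can certify any number up to his actual SINR, and no larger number.

**(A5)** Users maximize expected utility. Each knows his own direct gain at the outset.

We comment on these in turn. Assumption (A1) is the timing of [1]. In (A2), transmitting at the cap is a best response, because the taxes are already fixed.

Assumption (A3) holds for a linear channel. The user divides his transmitter's power by $z$ and scales down whatever that antenna receives, adding noise if necessary. It remains valid if the coordinator has a trusted meter at every receiver.

Assumption (A4) is consistent with (A3) and is used only by our constructions. The certificate idealizes a test in which the coordinator gives a random message to the transmitter and asks the receiver to return it, with no side channel between them. Compare [2, Sec. V].

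Unlike [1], we use one band and continuous powers. For several bands with separate power limits and additive rates, our mechanisms can be run band by band. The impossibility results then apply by setting the gains on all other bands to zero.

### B. Objective

Fix a common prior on $H$. A mechanism together with a Bayesian equilibrium, in which every type plays a best response and taxes are integrable, is *admissible* if it has two properties.

- **(P1)** Every type of every user has nonnegative expected utility.
- **(P2)** The expected sum of the taxes is nonnegative.

A mechanism is *robust* if it has the following stronger properties, which involve no prior.

- **(P1′)** For every $H$ and every realization of the coordinator's coins, following the instructions is a Nash equilibrium and gives each user nonnegative utility.
- **(P2′)** The taxes sum to zero at every message profile.

We seek the largest fraction of $\mathrm{OPT}$ that can be guaranteed in expectation. Our constructions are robust, and our impossibility results hold for all admissible mechanisms.

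## III. Mechanisms for Measurement and Power Allocation

We define a mechanism $\mathsf M_0$ without taxes and a mechanism $\mathsf M_1$ with taxes. Let
$$\tau=\frac1{\ln N},\qquad k=\lceil\tau^3N\rceil,\qquad L=\ln(\tau^6N)=(1-o(1))\ln N .$$
We take $N$ large enough that $\tau\le1/7$, $L\ge2$ and $16k+3\le N$. All ties are broken by orders fixed in advance.

**Measurement.** Antennas that are not due to send have cap zero.

1. The transmitters send pilots of power 1, one at a time. All receivers listen.
2. The receivers send pilots of power 1, one at a time. All transmitters listen.
3. All transmitters send together at power 1. Each user $i$ certifies his SINR, and the certified value is denoted by $c_i$.

**Message space.** User $i$ reports $h_{ij}$ and $h_{ji}$ for all $j\ne i$, and the interference he received in step 3.

**Outcome function.** The coordinator checks that the two reports of each cross gain agree, and calls the common value $\hat h_{ij}$. He also checks that the interference reported by each user $i$ equals $\sum_{j\ne i}\hat h_{ji}$. If a check fails, all powers and taxes are zero. Otherwise he sets
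$$\hat h_{ii}=c_i\Big(1+\sum_{j\ne i}\hat h_{ji}\Big),\qquad \hat r_i=\ln(1+\hat h_{ii}).$$
Quantities computed from $\hat H$ are called *claimed*. A set of users is *$\rho$-feasible* if some power profile gives each member a claimed rate of at least $\rho$.

Both mechanisms apply the following **selection step** to a group $B$ of users. It uses weights $w_i\in[1,e^L]$ that are nondecreasing in $\hat r_i$.

- Independent fair coins, one per user, make each member of $B$ a *scout* or a *candidate*.
- Let $\rho$ be the largest rate for which some set of $4k$ scouts is $\rho$-feasible. Put $\rho=0$ if there are fewer than $4k$ scouts.
- If $\rho=0$, let $S=\emptyset$. Otherwise let $S$ be the $\rho$-feasible set of candidates with the largest total weight $Z$.
- For $i\in S$, let $Z_i$ be the maximum of $k$ and the largest weight of a $\rho$-feasible set of candidates that omits $i$. Put $\pi_i=w_i/Z_i$.

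A user with *solo time* transmits alone at power 1. *Shared times* $(x_i)_{i\in S}$ are provided within one interval of length $\max_ix_i$. At time $y$ in that interval, the users with $x_i>y$ transmit, at powers that give each a claimed rate of exactly $\rho$. Lemma 2 shows that such powers exist. Unassigned time is idle.

**Mechanism $\mathsf M_0$.** Let $W=2L-\ln(2L)$ and $s_0=W-\sqrt W$. Define
$$
\begin{aligned}
w(s)&=e^{\,s-s^2/(2W)}, & f(s)&=(W-s)w(s) &&(0\le s\le s_0),\\
w(s)&=\frac{s_0w(s_0)+(s-s_0)f(s_0)}{s}, & f(s)&=f(s_0) &&(s>s_0).
\end{aligned}
$$
Run the selection step on all users, with $w_i=w(s_i)$ and $s_i=\hat r_i/\rho-1$. Only users with $s_i\ge0$ can belong to a $\rho$-feasible set. Each $i\in S$ receives solo time $\ell_i$ and shared time $x_i$, where
$$\ell_i=(1-3\tau)\frac{w(s_i)}{Z_i},\qquad \ell_i+x_i=(1-3\tau)\frac{f(s_i)}{Z_i}.\tag{1}$$
The user with the largest $\hat r_i$ receives additional solo time $\tau$.

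**Mechanism $\mathsf M_1$.** Choose a user uniformly at random as the *sink*. Among the others, the *first* and *second* users are those with the two largest values of $\hat r_i$. Let $R$ be the claimed solo rate of the second user.

The first user receives solo time $1-\tau$ and pays $(1-3\tau)R$. The second user is paid $2\tau R$.

Run the selection step on the remaining $N-3$ users, with $w_i=e^{L\hat r_i/R}$. If $\rho>0$, then $R>0$, and we put
$$\beta=\frac{\rho L}{R},\qquad \nu=\frac{(1-6\tau)L}{(1-\beta)^++\tau}.$$
Each $i\in S$ then has shared time and tax
$$x_i=\nu\pi_i,\qquad t_i=x_i\Big(\rho-\frac RL\Big).\tag{2}$$
The sink does not transmit and receives the net revenue. All other users receive and pay nothing.

## IV. Interpretation of the Mechanisms

The checks leave a user only one kind of lie, which is to appear weaker than he is. By claiming $\hat r_i<r_i$, he can collect up to $r_i-\hat r_i$ more than his claimed rate whenever he transmits. To deter this, the mechanisms make his utility grow with his claim at a slope equal to his airtime.

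Suppose shared time at rate $\rho$ were the only reward. Airtime would then have to grow by a factor $e$ each time the solo rate grows by $\rho$. After about $\ln N$ such steps, one strong user would need as much airtime as $N$ weak users together.

Both mechanisms slow this growth with a second reward. Mechanism $\mathsf M_0$ pays in solo time, which is worth more to stronger users. The growth exponent at step $s$ drops to $1-s/W$, and its integral $W/2$ may be as large as about $\ln N$. This gives the constant 2.

Mechanism $\mathsf M_1$ sells most of the time to the strongest user and pays subsidies from the proceeds. Its constant is the minimum of $1/\beta+1/(1-\beta)$, which is 4.

The scouts and the denominators $Z_i$ keep a candidate from influencing the terms he faces.

## V. Properties of the Mechanisms

We first describe the deviations that pass the checks (Lemma 1). We then show that the outcomes are feasible (Lemma 2) and that the mechanisms are robust (Lemma 3). Lemma 4 relates $\rho$ to the optimum, and Theorem 5 gives the guarantees. When all users comply, $\hat H=H$.

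**Lemma 1.** *Suppose all users except $i$ comply and the checks are passed. Then $\hat H$ and $H$ agree outside row and column $i$, and the following hold.*

*(a) $\hat r_i\le r_i$.*

*(b) For every $p$ there is a profile at which each user's true rate is at least his claimed rate at $p$.*

*(c) At every $p$, the true rate of user $i$ is at most his claimed rate plus $r_i-\hat r_i$.*

*Proof.* Let user $i$ emit powers $a',b,a\in[0,1]$ in steps 1, 2 and 3. Agreement of the reports gives $\hat h_{ij}=a'h_{ij}$ and $\hat h_{ji}=bh_{ji}$ for $j\ne i$. The interference check at $j$ gives $a'h_{ij}=ah_{ij}$. It also shows that $j$'s claimed interference in step 3 is the actual one, so $\hat h_{jj}=h_{jj}$. Cross gains between compliant users are reported correctly.

Let $I(p)=\sum_{j\ne i}h_{ji}p_j$ and $I=I(1,\dots,1)$. By (A4), $c_i\le ah_{ii}/(1+I)$. Since $(1+by)/(1+y)$ is nonincreasing in $y$,
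$$\hat h_{ii}\le ah_{ii}\frac{1+bI}{1+I}\le ah_{ii}\frac{1+bI(p)}{1+I(p)}\le h_{ii}.\tag{3}$$
This proves (a).

For (b), use the profile $(ap_i,p_{-i})$. The true SINR of each $j\ne i$ there equals his claimed SINR at $p$. By (3), the true SINR of $i$ there is at least his claimed SINR $\hat\gamma=\hat h_{ii}p_i/(1+bI(p))$.

Part (c) is immediate if $\hat h_{ii}=0$. Otherwise let $z=h_{ii}/\hat h_{ii}\ge1$. We have $\gamma_i(p)\le z\hat\gamma$ because $b\le1$, and $\hat\gamma\le\hat h_{ii}$. Since $(1+zy)/(1+y)$ is nondecreasing in $y$,
$$\frac{1+\gamma_i(p)}{1+\hat\gamma}\le\frac{1+z\hat h_{ii}}{1+\hat h_{ii}}=e^{r_i-\hat r_i}.\qquad\blacksquare$$

We use (c) as follows. Suppose a user's claimed utility is a convex function $U$ of his claim $\hat r_i$, and his airtime is $U'(\hat r_i)$. Then his true utility is at most
$$U(\hat r_i)+U'(\hat r_i)(r_i-\hat r_i)\le U(r_i).\tag{4}$$

**Lemma 2.** *Both mechanisms define valid schedules. In $\mathsf M_1$ the net revenue is nonnegative.*

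*Proof.* Suppose some profile meets positive rate targets for a set of users. Among all such profiles, which form a compact set, take one of least total power. It silences the other users. It also meets every target exactly, since a user above his target could lower his power without harming anyone. Subsets of $\rho$-feasible sets are $\rho$-feasible, so shared time can be provided as described.

Next we check the weights of $\mathsf M_0$. On $[0,s_0]$, the function $w$ is increasing, $f\ge w$, and
$$f'(s)=w(s)\Big(\frac{(W-s)^2}{W}-1\Big)\ge0 .$$
Beyond $s_0$, $w(s)$ is an average of $w(s_0)$ and $f(s_0)$ that moves toward $f(s_0)$. Hence $w$ and $f$ are nondecreasing, and
$$1\le w\le f\le\sqrt We^{W/2}\le e^L .$$
The weights of $\mathsf M_1$ lie in $[1,e^L]$ because $\hat r_i\le R$ on $B$.

In both mechanisms $\pi_i\le e^L/k\le\tau^3$. Removing $i$ from $S$ shows that $Z\le Z_i+w_i\le(1+\tau^3)Z_i$. Therefore
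$$\sum_{i\in S}\pi_i\le1+\tau^3 .$$

In $\mathsf M_0$ we have $x_i\le\tau^3$, so the time used is at most $\tau+(1-3\tau)(1+\tau^3)+\tau^3\le1$.

In $\mathsf M_1$ we have $\nu\le\tau^{-2}$, so $x_i\le\tau$ and the time used is at most 1. The net subsidy to $S$ is at most
$$(1+\tau^3)\,\nu\,(1-\beta)^+\frac RL\le(1+\tau^3)(1-6\tau)R\le(1-5\tau)R .$$
The right side is the net payment of the first and second users. $\blacksquare$

**Lemma 3.** *Both mechanisms are robust.*

*Proof.* Property (P2′) holds by construction. Compliance gives nonnegative utility in $\mathsf M_0$. In $\mathsf M_1$ it gives the first user $(1-\tau)(r_i-R)+2\tau R$, the second user $2\tau R$, and a member of $S$ the amount $x_iR/L$. The sink's utility is nonnegative by Lemma 2. So failing a check is never profitable.

Fix the coins, and consider a deviation by user $i$ that passes the checks.

*Selection.* Suppose $i$ is a candidate, and the deviation leaves $B$ and, in $\mathsf M_1$, $R$ unchanged. By Lemma 1 it does not change $\rho$. Nor does it change the feasibility or weight of any set that omits $i$, so $Z_i$ is unchanged. A set that contains $i$ can only lose feasibility or weight. If the set selected under compliance omits $i$, that set is therefore still selected.

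If the deviation leaves $i$ outside $S$, he gets nothing from the selection step. It remains to consider the case in which $i$ is selected both with and without the deviation.

*Mechanism $\mathsf M_0$.* Let $F(s)=f(s)+sw(s)$. On $[0,s_0]$ we have $F=Ww$, and beyond $s_0$ the function $F$ is affine with slope $f(s_0)$. Thus $F'=f$ throughout, and $F$ is convex. By (1), the claimed utility from the selection step is
$$U(\hat r_i)=\rho x_i+\hat r_i\ell_i=(1-3\tau)\,\rho\,\frac{F(s_i)}{Z_i}.\tag{5}$$
Its derivative in $\hat r_i$ is the airtime $\ell_i+x_i$. By (4), the deviation gains nothing there. By Lemma 1(a), it cannot win the additional solo time for a user who would not otherwise have it. Scouts receive nothing else.

*Mechanism $\mathsf M_1$.* The sink's row and column play no part in the outcome. A member of $B$ cannot raise his claim, so he cannot change $B$ or $R$. A scout gets zero. A selected candidate has claimed utility
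$$U(\hat r_i)=\frac RL\,\frac{\nu e^{L\hat r_i/R}}{Z_i},$$
which is convex with derivative $x_i$. So (4) applies.

Finally, let $i$ be the first or second user. His deviation replaces $R$ by some $\hat R\le R$.

- If he is first afterwards, he was first before, and his utility is unchanged.
- If he is second afterwards, he gets $2\tau\hat R\le2\tau R$.
- If he falls into $B$, his airtime is at most $\tau$. His utility is then at most $\tau(r_i+\hat R/L)\le\tau(r_i-R)+2\tau R$.

None of these exceeds his utility under compliance. $\blacksquare$

**Lemma 4.** *Suppose all users comply, and condition on $B$. With probability at least $1-2/k$,*
$$\mathrm{OPT}\le N\rho+(16k+3)r_{\max},\qquad\text{and}\qquad \sum_{i\in S}\pi_i\ge1\ \text{ if }\rho>0 .$$

*Proof.* Let $\rho_j$ be the largest rate for which some $j$ members of $B$ form a feasible set, and fix such a set $T_j$. By Chebyshev's inequality, with probability at least $1-2/k$, the set $T_{16k}$ contains at least $4k$ scouts and $T_{4k}$ contains at least $k$ candidates. On this event $\rho_{16k}\le\rho\le\rho_{4k}$.

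At an optimal profile, fewer than $16k$ members of $B$ have rate above $\rho_{16k}$. At most three users lie outside $B$. This gives the first inequality.

If $\rho>0$, the candidates in $T_{4k}$ form a $\rho$-feasible set of weight at least $k$. Hence $Z\ge k$, so $Z_i\le Z$ for all $i\in S$. This gives the second inequality. $\blacksquare$

**Theorem 5.** *Under (A1)–(A5), the mechanisms $\mathsf M_0$ and $\mathsf M_1$ are robust. For every $H$, their expected sum rates under compliance are at least*
$$(2-o(1))\frac{\ln N}{N}\,\mathrm{OPT}(H)\qquad\text{and}\qquad(4-o(1))\frac{\ln N}{N}\,\mathrm{OPT}(H),$$
*respectively. The $o(1)$ terms depend only on $N$.*

*Proof.* Robustness is Lemma 3. For the rates, work on the event of Lemma 4. For $\mathsf M_1$, also require that a fixed user with solo rate $r_{\max}$ is not the sink. These events hold together with probability $1-o(1)$.

For $\mathsf M_0$, note that $F\ge s_0w$ everywhere. By (5), the sum rate is at least $\tau r_{\max}+A\rho$, where
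$$A=(1-3\tau)s_0=(2-o(1))\ln N .$$

For $\mathsf M_1$ with $\rho>0$, the sum rate is at least
$$\tau r_{\max}+(1-2\tau)R+\nu\rho\ \ge\ \tau r_{\max}+(1-6\tau)L\rho\Big(\frac1\beta+\frac1{(1-\beta)^++\tau}\Big).$$
The last factor is at least $4/(1+\tau)$ if $\beta\le1$, and at least $1/\tau\ge4$ if $\beta>1$. So the sum rate is again at least $\tau r_{\max}+A\rho$, now with
$$A=\frac{4(1-6\tau)L}{1+\tau}=(4-o(1))\ln N .$$
This bound also holds when $\rho=0$.

In both cases $A(16k+3)/N=O(\tau^2)$, which is at most $\tau$ for large $N$. Lemma 4 then gives $\tau r_{\max}+A\rho\ge(A/N)\,\mathrm{OPT}$. $\blacksquare$

## VI. Optimality of the Mechanisms

This section does not use (A4). Fix $G>0$ and put $\kappa=1+\ln(1+G)$. User $i$ has a private *level* $s_i\in[0,K]$. The levels are independent and identically distributed, and the gains are
$$h_{ii}=Ge^{\kappa s_i},\qquad h_{ij}=e^{\kappa s_i}\quad(j\ne i).$$
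The powers $p_i=e^{-\kappa s_i}$ give every user SINR $G/N$. So at every realization
$$\mathrm{OPT}\ge N\ln(1+G/N).\tag{6}$$
For fixed $N$, the right side is $(1-o(1))N\kappa$ as $G\to\infty$.

Call user $i$ *dominant* at a profile if $\gamma_i\ge G$. This means $e^{\kappa s_i}p_i\ge1+\sum_{j\ne i}e^{\kappa s_j}p_j$, so at most one user is dominant.

Fix an admissible mechanism. Expectations below include the average over the schedule. Let $\kappa\omega$ be the expected sum rate, and let $\kappa u_i(s)$ be the expected utility of user $i$ at level $s$. Define
$$m_i(s)=\mathbb E\Big[\frac{\gamma_i}{1+\gamma_i}\,\Big|\,s_i=s\Big],\qquad d_i(s)=\Pr[\gamma_i\ge G\mid s_i=s].$$
Then $\sum_i\mathbb E\,d_i(s_i)\le1$.

**Lemma 6.** *(a) The expected rate of user $i$ at level $s$ is at most $\kappa\,(m_i(s)+s\,d_i(s))$.*

*(b) For every continuously differentiable $\varphi\ge0$ with $\varphi(0)=1$,*
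$$\int_0^K\varphi\,m_i\,ds\le\varphi(K)u_i(K)-u_i(0)-\int_0^K\varphi'u_i\,ds .\tag{7}$$

*Proof.* For $0<\gamma\le G$,
$$\ln(1+\gamma)=\frac{\gamma}{1+\gamma}\Big(\ln(1+\gamma)+\frac{\ln(1+\gamma)}{\gamma}\Big)\le\kappa\frac{\gamma}{1+\gamma}.\tag{8}$$
At level $s$ the SINR is at most $Ge^{\kappa s}$. So for $\gamma\ge G$, the rate is at most $\ln(1+G)+\kappa s$. By (8) applied at $G$, this is at most $\kappa\gamma/(1+\gamma)+\kappa s$. This proves (a).

For (b), a user at level $s+\delta$ can imitate level $s$ by (A3). By independence, the schedule, the taxes and the other users' levels then have the same joint law as they do for level $s$. In the data phase his SINR is $e^{\kappa\delta}$ times that of level $s$. The equilibrium condition and the convexity of $y\mapsto\ln(1+\gamma e^y)$ give
$$u_i(s+\delta)-u_i(s)\ge\frac1\kappa\,\mathbb E\Big[\ln\frac{1+e^{\kappa\delta}\gamma_i}{1+\gamma_i}\,\Big|\,s_i=s\Big]\ge\delta\,m_i(s).\tag{9}$$
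Thus $u_i$ is nondecreasing and $u_i'\ge m_i$ almost everywhere. Hence $\int\varphi m_i\,ds\le\int\varphi\,du_i$, and integration by parts gives (7). $\blacksquare$

**Theorem 7.** *Assume (A1)–(A3) and (A5), and let $N\ge3$ and $\varepsilon>0$.*

*(a) There is a prior under which every admissible mechanism has expected sum rate at most*
$$(1+\varepsilon)\,\frac{4\ln N+2}{N}\;\mathbb E\,\mathrm{OPT}.$$

*(b) There is a prior under which every admissible mechanism without taxes has expected sum rate at most*
$$(1+\varepsilon)\,\frac{2\ln N+2\ln\ln N+O(1)}{N}\;\mathbb E\,\mathrm{OPT}.$$

*Proof.* By (6), it suffices to bound $\omega$ by the displayed numerators and then take $G$ large.

(a) Let $K=2\ln N$ and $\varphi(s)=e^{-s/2}$. Give the levels density $\varphi/2$ on $[0,K)$ and an atom of mass $\varphi(K)=1/N$ at $K$. The right side of (7) then equals $\mathbb Eu_i-u_i(0)$. By (P1), $u_i(0)\ge0$. Since $m_i\le1$, we get
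$$2\Big(\mathbb Em_i-\frac1N\Big)\le\int_0^K\varphi\,m_i\,ds\le\mathbb Eu_i .$$
By (P2), $\sum_i\mathbb Eu_i\le\omega$. Lemma 6(a) now yields
$$\omega\le\sum_i\mathbb Em_i+K\le\frac\omega2+1+K.\tag{10}$$
Therefore $\omega\le4\ln N+2$.

(b) Let $K=2\ln(N\ln N)$ and $\varphi(s)=e^{-s+s^2/(2K)}$, so that $\varphi+\varphi'=s\varphi/K$. Give the levels an atom of mass $1/C$ at 0 and density $s\varphi(s)/(KC)$ on $(0,K]$. Here $C\ge1$ is the normalizing constant.

Without taxes, utility equals rate, so Lemma 6(a) gives $u_i\le m_i+sd_i$. Multiply by $\varphi$, integrate, and apply (7):
$$u_i(0)+\int_0^K\frac{s\varphi}{K}\,u_i\,ds\le\varphi(K)u_i(K)+K\int_0^K\frac{s\varphi}{K}\,d_i\,ds .$$
We have $u_i(K)\le1+K$ and $\varphi(K)=1/(N\ln N)$. Dividing by $C$ gives
$$\mathbb Eu_i\le\frac{1+K}{N\ln N}+K\,\mathbb Ed_i .$$
Summing over $i$ gives $\omega\le K+(1+K)/\ln N$, as required. $\blacksquare$

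Theorems 5 and 7 determine both constants. The logarithmic gain depends on the rate being unbounded, as the next result shows.

**Theorem 8.** *Assume (A1)–(A3) and (A5), and let $N\ge2$ and $\varepsilon>0$. There are a number $D$ and a prior with the following property. If all rates are replaced by $\min\{D,\ln(1+\gamma_i)\}$, every admissible mechanism obtains at most a fraction $(1+\varepsilon)/N$ of the expected optimum.*

*Proof.* Take $D=\ln(1+G)$, so that (6) still holds. Redefine $m_i(s)$ as the conditional expectation of $\mathbf 1\{\gamma_i<G\}\,\gamma_i/(1+\gamma_i)$. The argument for (9) gives
$$u_i(s+\delta)-u_i(s)\ge\delta\,\mathbb E\Big[\mathbf 1\{e^{\kappa\delta}\gamma_i\le G\}\frac{\gamma_i}{1+\gamma_i}\,\Big|\,s_i=s\Big].$$
Letting $\delta\downarrow0$ shows that $u_i'\ge m_i$ almost everywhere, so (7) holds. By (8), the expected rate at level $s$ is at most $\kappa(m_i(s)+d_i(s))$.

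For $c>1$, let $K=c\ln(cN)$ and $\varphi(s)=e^{-s/c}$. Give the levels density $\varphi/c$ and an atom of mass $1/(cN)$ at $K$. The derivation of (10) now gives $\omega\le\omega/c+1/c+1$. So $\omega\le(c+1)/(c-1)$. Take $c$ and $G$ large. $\blacksquare$

This bound is tight. Giving the band to the user with the largest claim is robust by Lemma 1(a), and it obtains at least $1/N$ of the optimum.

## VII. Bounded Gains and Two Relaxations

The priors of Section VI spread the gains over a very wide range. We now quantify the dependence on that range.

**Theorem 9.** *Assume (A1)–(A5) and $N\ge2$, and let all direct gains lie in a known interval $[1,\Delta]$.*

*(a) If $3\le n\le N$ and $(1+2\ln n)^2\le\ln\Delta$, there is a prior under which every admissible mechanism obtains at most a fraction $24\ln n/n$ of $\mathbb E\,\mathrm{OPT}$.*

*(b) There is a robust mechanism without taxes whose sum rate is at least $c\,(\ln N)^{-2}e^{-3\sqrt{\ln\Delta}}\,\mathrm{OPT}(H)$ for every such $H$. Here $c>0$ is an absolute constant.*

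*Consequently, if $N\to\infty$ and $(\ln\ln N)^2\le\ln\Delta\le(\ln N)^2$, the best worst-case fraction is $\exp(-\Theta(\sqrt{\ln\Delta}))$, with or without taxes.*

*Proof of (a).* Use the prior of Theorem 7(a) for $n$ users, with $G=n^2-1$. Then $\kappa=1+2\ln n$ and $K=2\ln n$. The direct gains lie between 1 and $n^2e^{\kappa K}\le\Delta$.

Give the other $N-n$ users no links to these users, and set all gains among them, including direct gains, equal to 1. Their sum rate is at most $\sum_ip_i/(1+\sum_{j\ne i}p_j)\le1$, and their utilities are nonnegative. So (10) becomes $\omega\le\omega/2+2+K$, whence $\omega\le8\ln n$.

The expected sum rate is thus at most $24(\ln n)^2$. By (6), $\mathrm{OPT}\ge n\ln n$.

*Proof of (b).* Use the measurement and checks of Section III. Among users whose claimed direct gain lies in $[1,\Delta]$, let $S$ be a largest set that can simultaneously be given claimed SINR at least $1/2$. Let $p^0$ be a profile that does so and silences everyone else.

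Put $\bar r=\ln(1+\Delta)$, $\rho=\sqrt{\bar r/2}$ and $\lambda=4e^\rho$. Define
$$g(r)=\min\{r/2,\rho\},\qquad
\xi(r)=\begin{cases}r,&r\le2\rho,\\ 2\rho\,e^{r/\rho-2},&r>2\rho,\end{cases}\qquad
x(r)=\frac{\xi(r)}{4\lambda^2\,\xi(\bar r)} .$$
Each $i\in S$ receives airtime $x(\hat r_i)$ at claimed rate exactly $g(\hat r_i)$.

*Feasibility.* All quantities in this step are claimed ones. Let $I_i^0$ be the interference at $i$ under $p^0$, so $I_i^0\le2\hat h_{ii}$. Activate each $i\in S$ independently with probability $1/(2\lambda^2)$, at power $\min\{1,\lambda p_i^0\}$. Retain the active users whose interference is at most $I_i^0/\lambda$. By Markov's inequality, each user in $S$ is retained with probability at least $1/(4\lambda^2)$.

A retained user with power $\lambda p_i^0$ has SINR at least $\lambda/2$. A retained user with power 1 has SINR at least
$$\frac{\hat h_{ii}}{1+2\hat h_{ii}/\lambda}\ge\min\{\hat h_{ii}/2,\;e^\rho\}.$$
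In either case his rate is at least $g(\hat r_i)$. Delete further users at random so that $i$ remains with probability exactly $x(\hat r_i)$, and lower the powers as in Lemma 2. The law of the resulting profile is the required schedule.

*Incentives.* As in Lemma 3, a user cannot enter $S$ by deviating. A selected user has claimed utility $U=xg$. Direct differentiation gives $U'=x$, which is nondecreasing. So (4) applies.

*Sum rate.* Under compliance $r_i\ge\ln2$, and $\xi(\bar r)\le2\rho e^{\bar r/\rho}$. So for an absolute constant $c'>0$, the sum rate is at least
$$c'|S|\,\rho^{-1}e^{-2\rho-\bar r/\rho}=c'|S|\,\rho^{-1}e^{-2\sqrt{2\bar r}}.\tag{11}$$

It remains to compare $|S|\ge1$ with $\mathrm{OPT}$. At an optimal profile $p$, users with SINR below $1/N$ contribute at most 1 in total. For the others, $1/N\le\gamma_i\le h_{ii}p_i\le\Delta$. Divide them into at most $J^2$ classes, where $J=1+\log_2(N\Delta)$, so that within a class $h_{ii}p_i\in[v,2v)$ and $\gamma_i\in[\gamma,2\gamma)$ for some $v$ and $\gamma$.

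Consider a class with $q$ members. Each has interference at most $2v/\gamma$. Silence all other users and give member $i$ the power $1/h_{ii}\le\min\{1,p_i/v\}$. Every signal is now 1, and every interference is at most $2/\gamma$.

Activate the members independently with probability $\min\{1,\gamma/4\}$. With conditional probability at least $1/2$, an active member has interference at most 1, and hence SINR at least $1/2$. Therefore $|S|\ge\frac q2\min\{1,\gamma/4\}$.

The class contributes at most $q\min\{\bar r,2\gamma\}\le2\max\{\bar r,8\}\,|S|$ to the optimum. Hence
$$\mathrm{OPT}\le\big(1+2J^2\max\{\bar r,8\}\big)|S| .$$
Combine this with (11). Since $2\sqrt2<3$, the factors that are polynomial in $\bar r$ are absorbed, and (b) follows.

The last assertion follows from (b), and from (a) with $n=\lfloor\exp((\sqrt{\ln\Delta}-1)/2)\rfloor$. $\blacksquare$

Finally, both the timing (A1) and the budget condition (P2) are needed for the impossibility results. The next proposition applies Groves taxes [17]. Its first part is Mezzetti's two-stage scheme [12].

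**Proposition 10.** *Assume (A2), (A4) and (A5). The sum rate $\mathrm{OPT}(H)$ is attained for every $H$, at a Nash equilibrium with nonnegative utilities, in each of these cases:*

*(a) taxes may depend on reports made after the data phase, in which case no deficit is needed;*

*(b) (A1) holds but the coordinator may run a deficit.*

*Proof.* Measure as in Section III and maximize the claimed sum rate. Let $\mathrm{OPT}_{-i}$ be the claimed optimum with $i$ silent. By Lemma 1, user $i$ cannot affect it.

For (a), ask the users for their realized rates. Charge $i$ the amount $\mathrm{OPT}_{-i}$ minus the sum of the others' reports. His utility is the realized sum rate minus $\mathrm{OPT}_{-i}$, which compliance maximizes. Under compliance, both his utility and his tax are nonnegative.

For (b), charge $i$ the amount $\mathrm{OPT}_{-i}-\hat r_i$ minus the sum of the others' claimed rates. By Lemma 1(b) and (c), his utility is at most $\mathrm{OPT}(H)+r_i-\mathrm{OPT}_{-i}$. Compliance attains this nonnegative value. $\blacksquare$

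## VIII. Related Work

Etkin, Parekh and Tse [2, Sec. V] discuss false channel measurements and ways to detect them in a repeated game. Their users can be punished after transmitting, which (A1) excludes.

The one-shot formulation and the reciprocal check are due to Kakhbod and Teneketzis [1]. Theorem 7 shows that, when pilots can be weakened, no protocol with their timing can guarantee the optimal sum rate together with voluntary participation and budget balance. Their check is still essential to our mechanisms. Combined with power caps, it stops a receiver from exaggerating the interference he suffers, which Lemma 1(c) requires.

Interference pricing [3] and truthful spectrum auctions [4] take the interference data as available. Chan, Pezeshkpour, Geng and Jafar [6] show that restricting cooperative users to on/off powers costs a worst-case factor $\Theta(\sqrt N)$ in generalized degrees of freedom. The worst-case loss from strategic measurement is much larger.

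Milionis, Ernstberger, Bonneau, Kominers and Roughgarden [5] characterize when information can be elicited from a source who also manipulates what observers see. We ask how much welfare survives when some manipulation cannot be detected.

In economic terms, our problem has interdependent values [7] and partially verifiable reports [9]. For unrestricted interdependent valuations, losses linear in the number of bidders are known [8]. Those results do not cover Shannon rates with understatement as the only possible lie. In that setting efficiency is attainable with subsidies, by Proposition 10.

Several of our tools are borrowed. The comparison of information rents with surplus in Theorem 7(a) follows Myerson and Satterthwaite [10]; see [11] for large populations. Setting terms from a random sample comes from competitive auctions [13], and exponential weights appear in [14]. The random sink is due to Faltings [15]. Meeting SINR targets with least power is classical [16].

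To our knowledge, the order $N/\ln N$, the constants 2 and 4, and the dependence on $\sqrt{\ln\Delta}$ are new.

## IX. Conclusion

Suppose strategic users can weaken their pilots, and the schedule and taxes are settled before transmission. With ideal measurements and tests, the best worst-case fraction of the optimal sum rate is then $(2+o(1))\ln N/N$ without taxes. Balanced, individually rational taxes double it. One round of reports after transmission restores the optimum without a deficit, so the timing of payments matters more than the design of the pilots.

Our guarantees are asymptotic, and we have not addressed the cost of computing the selected set. We also do not claim that compliance is the only equilibrium. The constant in the exponent of Theorem 9 remains open, as does the loss when the gains obey a path-loss law.
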